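# On the Optimal Stability of Random Partitions in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of hashing $\mathbb R^d$ into small cells so that nearby points are separated as rarely as possible. This problem governs the slope of random partition kernels and the sample complexity of replicable estimation. Its optimum has been known only up to constant factors, and we determine it asymptotically. For cells with the volume of the unit ball, the least separation probability per unit distance is $(1+o(1))\sqrt{d/\pi}$. For periodic rounding to $\mathbb Z^d$ it tends to $2\sqrt\pi$, where the previous bounds were $\sqrt e$ and $2\pi$. For cells contained in a convex body, it is given by the Dirichlet eigenvalue of the body. We then obtain the sample complexity of replicable Gaussian mean estimation in general norms, including the leading constant.

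## I. Introduction

Many learning algorithms draw a random partition of the input space and represent a point by its cell. The probability that two points share a cell is a kernel. Such kernels underlie locality-sensitive hashing [1], random binning features [2], Mondrian kernels [3] and isolation kernels [4]. Random partitions also make algorithms replicable, since two estimates in the same cell can be given the same output [5]. In [6], replicable mean estimation is shown to be essentially equivalent to tiling space with cells of small surface area. All these applications need small cells that rarely separate nearby points.

The order of the best trade-off has long been known. In [7], space is carved with random balls, and this is shown to be optimal up to a constant factor. The same construction is used for hashing in [8]. The authors of [9], addressing the foam problem of [10], round $\mathbb R^d$ to $\mathbb Z^d$ so that $x$ and $y$ are separated with probability at most $2\pi\|x-y\|$. Their construction is related to the Dirichlet eigenvalue in [11], and general normed spaces are treated in [12]. A constant gap remains in each case. The constructions lose a factor of two through correlated sampling, while the isoperimetric lower bound treats each cell in isolation.

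Our starting point is the privacy analysis of Tholeti and Kalyani [13]. They observe that a bounded perturbation hides a shift of its input, to an extent given by the overlap of the two noise distributions. We show that the overlap of *two independent copies* of the perturbation bounds the separation probability of a hash. For smooth noise this loses a factor of $\sqrt2$ instead of $2$. Our main contribution is to prove that no partition can do better in high dimensions. The proof applies the Gaussian multi-bubble theorem [14] locally, at a scale where many cells compete for each point. To the best of our knowledge, none of the resulting optimal constants was known.

We first give the definitions and the problem setting. We then present the algorithm, prove its optimality, and apply the result to replicability.

## II. Definitions and background

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $|A|$ for volume. The symbol $Z$ denotes an independent standard Gaussian vector, and $P_sf(x)=\mathbb E f(x+\sqrt s Z)$. Throughout, $K$ is an origin-symmetric convex body with norm $\|\cdot\|_K$ and inradius $r_K$.

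**Definition 1 (Hash and partition kernel).** A hash is a jointly measurable random map $h$ on $\mathbb R^d$ whose realizations have countable range. Its cells are its level sets, and its kernel is $k(x,y)=\Pr(h(x)=h(y))$.

Note that $1-k$ satisfies the triangle inequality.

**Definition 2 (Privacy of a perturbation).** For a density $p$ and a shift $v$, let
$$\delta_p(v)=\tfrac12\int|p(z)-p(z-v)|\,dz .$$

This is the $(0,\delta)$ privacy parameter of adding noise drawn from $p$. For uniform noise on $B$, it is computed in [13] as the regularized incomplete beta function $I_{\|v\|^2/4}(\frac12,\frac{d+1}2)$. Its slope at the origin is $(1+o(1))\sqrt{d/(2\pi)}$.

**Definition 3 (Dirichlet eigenvalue).** For an open set $\Omega$, let
$$\lambda(\Omega)=\inf_{0\ne u\in H^1_0(\Omega)}\frac{\int\|\nabla u\|^2}{\int u^2},$$
with $\lambda(\emptyset)=\infty$. For a convex body we use its interior.

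The eigenvalue decreases when the set grows, and $\lambda(t\Omega)=\lambda(\Omega)/t^2$. We have $\lambda(B)=(1+o(1))d^2/4$ and $\lambda([-\frac12,\frac12]^d)=\pi^2d$. The Faber–Krahn inequality states that $\lambda(\Omega)\ge(|B|/|\Omega|)^{2/d}\lambda(B)$.

The next definition lets us treat several notions of a small cell together.

**Definition 4 (Confined set).** A Borel set $A$ is $(\Lambda,L)$-confined if
$$\lambda(\{P_s1_A>1/L\})\ge\Lambda\qquad\text{for all }0<s\le L/\Lambda .$$

Subsets of a confined set are confined.

Finally, $\operatorname{Per}(A)$ denotes perimeter in the sense of De Giorgi. By [15], every Borel set of finite volume satisfies
$$\operatorname{Per}(A)=\lim_{r\to0}\frac{\sqrt{2\pi}}r\int_A\Pr(x+rZ\notin A)\,dx, \tag{1}$$
where both sides may be infinite.

## III. Problem setting

We study the infimum of the admissible rates $\ell$ in three problems.

1. **Kernels of given mass, $\ell_{\rm vol}(d)$.** We require $\int k(x,y)\,dy\le|B|$ and $1-k(x,y)\le\ell\|x-y\|$ everywhere. The integral is the expected volume of the cell of $x$.
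2. **Rounding to the grid, $\ell_{\rm grid}(d)$.** The hash takes values in $\mathbb Z^d$ and satisfies $h(x+z)=h(x)+z$ for $z\in\mathbb Z^d$. We again require $1-k(x,y)\le\ell\|x-y\|$.
3. **Rounding in a norm, $\ell(K)$.** Every cell lies in a translate of $K$, and $\Pr(h(x)\ne h(x+\sigma Z))\le\ell\sigma$ for all $x$ and $\sigma>0$.

Up to factors $1+o(1)$, the isoperimetric inequality and the constructions in [7], [9] give
$$\sqrt{d/(2\pi)}\le\ell_{\rm vol}(d)\le\sqrt{2d/\pi},\qquad \sqrt e\le\ell_{\rm grid}(d)\le2\pi .$$

We also study the associated statistical problem. An estimator $\mathcal A(S;\omega)$ receives a set $S$ of $m$ samples from $N(\mu,I_d)$ and a random seed $\omega$. Let $m(K,\rho)$ be the least $m$ for which some estimator satisfies, for every $\mu\in\mathbb R^d$,
$$\Pr(\mathcal A(S;\omega)\ne\mathcal A(S';\omega))\le\rho,\qquad \Pr(\|\mathcal A(S;\omega)-\mu\|_K>1)\le\rho^2 .$$
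Here $S'$ is an independent copy of $S$. The first condition is $\rho$-replicability [5] on the Gaussian family. We do not restrict running time.

## IV. Algorithm and guarantees

Fix a Poisson process $(c_i,t_i)$ on $\mathcal Y\times(0,\infty)$ with intensity $dc\,dt$. The space $\mathcal Y$ will be $\mathbb R^d$, a torus, or a finite set with counting measure. For a density $p$ on $\mathcal Y$, the *winner* $W(p)$ is the $c_i$ that minimizes $t_i/p(c_i)$, with ties broken by a fixed rule. This coupling and its exact collision probability appear in [16], [17]. We combine it with the squared ground state used in [9], [11].

> **Algorithm 1: Perturbed rounding**
>
> **Input:** a point $x$, a body $K$, and a shared Poisson process on $\mathbb R^d\times(0,\infty)$.
>
> 1. Let $u\ge0$ attain $\lambda(K)$, with $\int u^2=1$ and $u=0$ outside $K$.
> 2. Set $p=u^2$.
> 3. Return $h(x)=W(p(\cdot-x))$.

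The output is $x$ plus a perturbation in $K$, so every cell lies in a translate of $K$.

### A. Stability guarantees

**Lemma 1.** *The winner $W(p)$ has density $p$, and*
$$\Pr(W(p)\ne W(p'))\le\tfrac12\iint|p(z)p'(w)-p'(z)p(w)|\,dz\,dw .$$

*Proof.* Put $b(z)=\int(p(z)p'(w)-p'(z)p(w))_+\,dw$. Dropping the positive part shows that $p'+b\ge p$. By the Mecke formula, one Poisson point wins for both densities with probability
$$\int_{pp'>0}\int_0^\infty\exp\Big(-t\int\max\Big\{\frac{p(w)}{p(z)},\frac{p'(w)}{p'(z)}\Big\}dw\Big)dt\,dz=\int_{p>0}\frac{pp'}{p'+b}.$$
For $p'=p$, the integrand in $z$ is $p(z)$, which proves the first claim. In general, the complementary probability is $\int_{p>0}pb/(p'+b)\le\int b$. By antisymmetry, $\int b$ equals the stated bound. ∎

**Theorem 1.** *In every dimension,*
$$\ell(K)\le2\sqrt{\lambda(K)/\pi},\qquad \ell_{\rm vol}(d)\le\frac{2\sqrt{\lambda(B)/\pi}}{\mathbb E\|Z\|},\qquad \ell_{\rm grid}(d)\le2\sqrt\pi .$$

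*Proof.* Let $n\sim p$, let $\xi=\nabla p(n)/p(n)$, and let $\xi'$ be an independent copy. Since $p=u^2\in W^{1,1}(\mathbb R^d)$, we have $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2=4\lambda(K)$. For $v=y-x$, Lemma 1 gives
$$1-k(x,y)\le\delta_{p\otimes p}(v,-v)\le\tfrac12\mathbb E|\langle\xi-\xi',v\rangle| . \tag{2}$$
The last step bounds the $L^1$ change under a translation by the $L^1$ norm of the directional derivative.

- **General bodies.** For $v=\sigma Z$, the right side of (2) averages to
$$\frac{\sigma}{\sqrt{2\pi}}\mathbb E\|\xi-\xi'\|\le\frac\sigma{\sqrt{2\pi}}\sqrt{8\lambda(K)}=2\sigma\sqrt{\lambda(K)/\pi}.$$

- **The ball.** By rotation invariance, the right side of (2) is a constant times $\|v\|$. The preceding average bounds this constant as claimed.

- **The grid.** For $K=[-\frac12,\frac12]^d$ we have $p(z)=\prod_j2\cos^2(\pi z_j)$ and $\xi_j=-2\pi\tan(\pi n_j)$. The variable $\tan(\pi n_j)$ has density $\frac2\pi(1+t^2)^{-2}$. This is a scaled Student distribution of variance one, and hence a scale mixture of centered Gaussians. Conditioning on the scales and using Jensen's inequality bounds (2) by $\sqrt{8\pi^2\|v\|^2/(2\pi)}=2\sqrt\pi\|v\|$.

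  Now run the algorithm on the torus, which does not increase the total variation distance in (2). Represent the winner by $c\in[-\frac12,\frac12)^d$, and output the $z\in\mathbb Z^d$ with $c+z-x\in\operatorname{int}K$. This hash is periodic and satisfies $\|h(x)-x\|_\infty\le1$.

  Equal winners give equal outputs unless $n-v\notin\operatorname{int}K$, where $n=c+z-x\sim p$. That event has probability $O_d(\|v\|^3)$. Subdividing the segment from $x$ to $y$ and using the triangle inequality removes this error. ∎

**Note:** For uniform ball noise, the middle term of (2) is $1-(1-\delta_p(v))^2\approx2\delta_p(v)$, which matches ball carving. The gain for smooth noise comes from cancellation between $\xi$ and $\xi'$.

### B. Optimality guarantees

We use the following theorem of Milman and Neeman. Here $\operatorname{Per}_\gamma$ is perimeter weighted by the standard Gaussian density.

**Theorem 2 ([14]).** *Let $2\le q\le n+1$. Among partitions of $\mathbb R^n$ into $q$ sets of prescribed positive Gaussian measures, $\sum_i\operatorname{Per}_\gamma(A_i)$ is minimized by the Voronoi cells of $q$ equidistant points.*

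Let $M_N$ be the expected maximum of $N$ independent standard Gaussians, so that $M_N=(1+o(1))\sqrt{2\log N}$.

**Lemma 2.** *Let $A_0,\dots,A_q$ partition $\mathbb R^d$, with positive Gaussian measures $v_0,\dots,v_q$. For every integer $N\ge1$,*
$$\sum_{i=0}^q\operatorname{Per}_\gamma(A_i)\ge\sqrt2\,M_N\sum_{i\ge1:\ v_i\le1/N}v_i .$$

*Proof.* Adding dummy coordinates preserves Gaussian measures and perimeters, so Theorem 2 applies for every $q$. Up to rotation and dummy coordinates, the minimizer has cells $\Omega_i=\{J^*=i\}$, where
$$J^*=\arg\max_j(X_j+b_j),$$
$X$ is standard Gaussian in $\mathbb R^{q+1}$, and the constants $b_j$ are such that $J^*$ has law $v$.

The outer normals of $\Omega_i$ are $(e_j-e_i)/\sqrt2$. The divergence theorem therefore gives $\mathbb E[X_i1_{\Omega_i}]=\operatorname{Per}_\gamma(\Omega_i)/\sqrt2$, and the minimum equals $\sqrt2\,\mathbb EX_{J^*}$. Any other index $J$ with law $v$ satisfies $\mathbb EX_J\le\mathbb EX_{J^*}$, because $J^*$ maximizes $X_j+b_j$ pointwise. It remains to construct a good $J$.

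Call $i\ge1$ light if $v_i\le1/N$, and let $\bar v$ be the total light mass. Append to the light indices $N$ dummy indices, each with mass $(1-\bar v)/N$ and its own independent Gaussian. The resulting probability vector has entries at most $1/N$. It is thus a mixture of uniform distributions on $N$-element sets.

Draw a set from this mixture, independently of the Gaussians, and select the member with the largest Gaussian. If it is light, call it $J$. Otherwise, draw $J$ from the remaining original indices in proportion to their masses. The Gaussians of those indices have not been examined, so they contribute zero in expectation. Hence $J$ has law $v$ and $\mathbb EX_J=\bar vM_N$. ∎

We can now state the central inequality.

**Theorem 3.** *For every $\varepsilon>0$ there is $L\ge1$, depending only on $\varepsilon$, with the following property. Let $A_1,\dots,A_q\subset\mathbb R^d$ be disjoint, bounded, $(\Lambda,L)$-confined sets of total volume $V$. Let $A_0$ be the rest of the space, and let $h=i$ on $A_i$. If $\sigma^2\Lambda\le1/L$, then*
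$$D(\sigma):=\int\Pr(h(x)\ne h(x+\sigma Z))\,dx\ \ge\ (1-\varepsilon)\,2\sigma\sqrt{\Lambda/\pi}\;V .$$

*Proof.* By scaling, we take $\Lambda=1$. We assume $\varepsilon<1/5$ and prove the bound with $1-5\varepsilon$. There are four steps. The first two bound the perimeter from below, and the last two pass from perimeter to a positive noise level.

**• Step 1: Smoothing spreads out each cell.**

Let $s\ge1$, $L_0=e^{2s}$, $\theta=1/L_0$, $\beta=1+\varepsilon$ and $\kappa=2\varepsilon/\beta$. For a bounded $(1,L_0)$-confined set $A$, put $g_t=P_t1_A$. Define
$$H(g)=\big(g^\beta-\theta^\beta-\beta\theta^\varepsilon(g-\theta)\big)1_{g>\theta},\qquad u(g)=(g^{\beta/2}-\theta^{\beta/2})_+ .$$
Since $(g\theta)^{\beta/2}\le\theta^\varepsilon g$ for $g\ge\theta$, we have for all $g\ge0$ that
$$H(g)\le g^\beta\le H(g)+2\theta^\varepsilon g,\qquad u(g)^2\ge H(g)-2\theta^\varepsilon g .$$

The function $u(g_t)$ belongs to $H^1_0(\{g_t>\theta\})$. For $0<t\le s$, the heat equation and confinement give
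$$\frac d{dt}\int H(g_t)=-\kappa\int\|\nabla u(g_t)\|^2\le-\kappa\Big(\int H(g_t)-2\theta^\varepsilon|A|\Big).$$
Also $\int H(g_t)\le|A|$ for all $t>0$. Grönwall's inequality now yields
$$\int g_s^\beta\le(e^{-\kappa s}+4\theta^\varepsilon)|A|\le5e^{-\kappa s}|A| .$$

Take $N=\lfloor e^{2s(1-2\varepsilon)}\rfloor$. As $\kappa\ge2\varepsilon(1-\varepsilon)$,
$$\int_{\{g_s>1/N\}}g_s\le N^\varepsilon\int g_s^\beta\le5e^{-2s\varepsilon^2}|A| . \tag{3}$$

**• Step 2: Competition between cells forces perimeter.**

Consider any disjoint, bounded, $(1,L_0)$-confined sets $E_1,\dots,E_q$, and let $E_0$ be the rest of the space. We may discard null sets and assume that all perimeters are finite.

For each $y$, apply Lemma 2 to the sets $(E_i-y)/\sqrt s$. Their Gaussian measures are $P_s1_{E_i}(y)$. By Fubini's theorem, their Gaussian perimeters integrate over $y$ to $\sqrt s\operatorname{Per}(E_i)$. Together with (3), this gives
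$$\sum_{i=0}^q\operatorname{Per}(E_i)\ge\sqrt{2/s}\,M_N\,(1-5e^{-2s\varepsilon^2})\sum_{i\ge1}|E_i| .$$
As $s\to\infty$, we have $M_N/\sqrt s\to2\sqrt{1-2\varepsilon}$. We can therefore fix $s$, and with it $L_0$, depending only on $\varepsilon$, so that
$$\sum_{i=0}^q\operatorname{Per}(E_i)\ge(1-2\varepsilon)\,2\sqrt2\sum_{i\ge1}|E_i| . \tag{4}$$

**• Step 3: At some scale, three cells rarely meet.**

We return to the given partition and write $F(r)=D(r)/r$. We may assume $F(\sigma)\le2V$, since otherwise the theorem holds.

The triangle inequality makes $D$ subadditive. It is also nondecreasing. Indeed, with $f_0=1-1_{A_0}$ and $f_i=1_{A_i}$ for $i\ge1$, Plancherel's theorem gives
$$D(r)=\sum_i\int|\hat f_i(w)|^2(1-e^{-r^2\|w\|^2/2})\,dw .$$
Hence $D(r)\le\lceil r/\sigma\rceil D(\sigma)$, and so
$$F(r)\le(1+\sigma/r)F(\sigma). \tag{5}$$

Let $X_i=y+\tau Z_i$ for $i=1,2,3$, with independent $Z_i$, and set
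$$T(\tau)=\int\Pr\big(h(X_1),h(X_2),h(X_3)\text{ are distinct}\big)\,dy .$$
Let $G$ be the centroid of the $X_i$, and let $Y_i=X_j+X_l-X_i$ for $\{i,j,l\}=\{1,2,3\}$. Consider the six collinear triples $(Y_j,X_i,Y_l)$ and $(X_i,G,Y_i)$.

If the $X_i$ have distinct labels, then in one of these triples the middle label differs from both end labels. Suppose otherwise. Each $h(X_i)$ then occurs at $Y_j$ or $Y_l$. So the labels of the $Y_i$ are a permutation of those of the $X_i$ without a fixed point. The three pairs $\{h(X_i),h(Y_i)\}$ then have empty intersection, although each must contain $h(G)$.

For any labels, $1_{a\ne b,\,b\ne c}\le1_{a\ne b}+1_{b\ne c}-1_{a\ne c}$. We apply this to the six triples and integrate over $y$. With $c_1=\sqrt2$ and $c_2=\sqrt{2/3}$, we get
$$T(\tau)\le3\big[2D(c_1\tau)-D(2c_1\tau)\big]+3\big[D(c_2\tau)+D(2c_2\tau)-D(3c_2\tau)\big].$$
Equivalently,
$$\frac{T(\tau)}\tau\le6c_1[F(c_1\tau)-F(2c_1\tau)]+3c_2[F(c_2\tau)-F(3c_2\tau)]+6c_2[F(2c_2\tau)-F(3c_2\tau)] .$$

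Integrate against $d\tau/\tau$ over $[\sigma^{2/3},\sigma^{1/3}]$. For small $\sigma$, all arguments of $F$ are at least $\sigma$. Each difference $F(c\tau)-F(c'\tau)$ telescopes, and by (5) its integral is at most $2F(\sigma)\log(c'/c)$. The total is at most $22F(\sigma)$. Therefore some $\tau$ in this interval satisfies
$$\frac{T(\tau)}\tau\le\frac{66F(\sigma)}{\log(1/\sigma)},\qquad F(\tau)\le(1+\sigma^{1/3})F(\sigma). \tag{6}$$

**• Step 4: Rounding at that scale gives small perimeter.**

Put $g_i=P_{\tau^2}1_{A_i}$ for $i=0,\dots,q$. Let $\mathcal I=\varphi\circ\Phi^{-1}$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Half-spaces maximize first moments among sets of given Gaussian measure, so $\|\nabla g_i\|\le\mathcal I(g_i)/\tau$. Moreover,
$$D(\tau)=\int\big(1-g_{h(x)}(x)\big)\,dx\ge\int\big(1-\max_ig_i\big). \tag{7}$$

Substituting $t=\Phi(z)$ shows that $\int_0^1\min(t,1-t)/\mathcal I(t)\,dt=\sqrt{2/\pi}$. We can thus choose $\eta>0$ and a smooth nondecreasing $\psi:[0,1]\to[0,1]$, depending only on $\varepsilon$, such that
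$$\psi=0\text{ on }[0,\eta],\qquad\psi(t)+\psi(1-t)=1,\qquad\psi'(t)\,\mathcal I(t)\le(1+\varepsilon)\sqrt{\pi/2}\,\min(t,1-t).$$
Fix also a smooth $\chi\ge0$ that equals $1$ on $[0,\frac14]$ and vanishes on $[\frac12,\infty)$. Define
$$\Sigma=\sum_{i=0}^q\psi(g_i),\qquad a_0=\psi(g_0)+\chi(\Sigma),\qquad a_i=\psi(g_i)\quad(i\ge1).$$
Then $\sum_ia_i\ge1/4$, and the $a_i$ are smooth and constant outside a compact set.

Using one Poisson process on the labels, assign each $x$ the winner for the probability vector proportional to $(a_i(x))_i$. Call the resulting cells $E_0,\dots,E_q$. Lemma 1, formula (1) and Fatou's lemma give
$$\mathbb E\sum_{i=0}^q\operatorname{Per}(E_i)\le2\int\Gamma,\qquad\Gamma=\frac{\sum_{i<j}\|a_i\nabla a_j-a_j\nabla a_i\|}{(\sum_ia_i)^2}.$$
For $E_0$, we apply (1) to its bounded complement.

To bound $\Gamma$, choose $\zeta\in(0,\eta]$ with $\zeta\max\psi'\le\varepsilon$. Call $x$ regular if its two largest values $g_i(x),g_j(x)$ sum to at least $1-\zeta$.

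At a regular point, $\Sigma=\psi(g_i)+\psi(g_j)\ge1-\varepsilon$. The term $\chi(\Sigma)$ and all the other weights vanish there, as do their gradients. Since $\min(g_l,1-g_l)\le1-\max g$ for every $l$,
$$\Gamma\le\frac{\max(\|\nabla a_i\|,\|\nabla a_j\|)}{a_i+a_j}\le\frac{1+\varepsilon}{1-\varepsilon}\sqrt{\frac\pi2}\;\frac{1-\max g}\tau .$$

At any point, at most $1/\eta$ labels have $g_i>\eta$. Hence $\Gamma\le4\sum_i\|\nabla a_i\|\le C_\varepsilon/\tau$, with $C_\varepsilon$ depending only on $\varepsilon$. At an irregular point, three independent labels drawn from $g$ are distinct with probability at least $\zeta^2$. The irregular points therefore have volume at most $T(\tau)/\zeta^2$. Using (6) and (7),
$$\mathbb E\sum_{i=0}^q\operatorname{Per}(E_i)\le\Big[\frac{1+\varepsilon}{1-\varepsilon}\sqrt{2\pi}\,(1+\sigma^{1/3})+\frac{132\,C_\varepsilon}{\zeta^2\log(1/\sigma)}\Big]F(\sigma). \tag{8}$$

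It remains to apply (4) to the new cells. For $i\ge1$ we have $E_i\subset\{g_i>\eta\}$. Thus $E_i$ is bounded and $P_t1_{E_i}\le\eta^{-1}P_{t+\tau^2}1_{A_i}$. So $E_i$ is $(1,L_0)$-confined once $L\ge1+L_0/\eta$.

Every point with $g_{h(x)}(x)\ge1-\eta$ keeps its original label. By (6), (7) and Markov's inequality,
$$\sum_{i\ge1}|E_i|\ge V-D(\tau)/\eta\ge(1-4\sigma^{1/3}/\eta)V .$$
We combine this with (4) and (8), and recall that $\sigma\le L^{-1/2}$. For $L$ large in terms of $\varepsilon$ alone, we obtain $F(\sigma)\ge(1-5\varepsilon)\,2V/\sqrt\pi$. ∎

**Note:** Step 1 follows the standard derivation of heat decay from Faber–Krahn inequalities [18]. The choice of scale in Step 3 is in the spirit of quantitative differentiation [19]. Step 4 extends the smoothing and thresholding argument of [20] from a single set to a partition.

We next transfer Theorem 3 to hashes. Suppose that $h$ has a special label $\perp$ and that all its other cells are $(\Lambda,L)$-confined. Let $U$ be uniform on $Q=[-R,R]^d$.

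For each realization, intersect $q$ of the confined cells with $Q$ and merge everything else into $A_0$. This creates new disagreements only when exactly one of the two points lies in $Q$. These contribute $o(|Q|)$ as $R\to\infty$, uniformly in $h$ and $q$. Letting $q\to\infty$ and taking expectations, we get, for $\sigma^2\Lambda\le1/L$,
$$\Pr(h(U)\ne h(U+\sigma Z))\ge(1-\varepsilon)\,2\sigma\sqrt{\Lambda/\pi}\;\Pr(h(U)\ne\perp)-o_R(1). \tag{9}$$

**Theorem 4.** *As $d\to\infty$,*
$$\ell_{\rm vol}(d)=(1+o(1))\sqrt{d/\pi},\qquad\ell_{\rm grid}(d)\to2\sqrt\pi .$$
*Along every sequence of bodies with $r_K^2\lambda(K)\to\infty$,*
$$\ell(K)=(2+o(1))\sqrt{\lambda(K)/\pi}.$$

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, fix $\varepsilon$ and $L=L(\varepsilon)$. The left side of (9) is at most $\ell\sigma\sqrt d$ in the first two problems and at most $\ell\sigma$ in the third. It suffices to verify confinement with the right $\Lambda$ and then let $\varepsilon\to0$.

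**• Kernels of given mass.** Merge all cells of volume above $d|B|$ into $\perp$. This creates no disagreement, and $\Pr(h(U)=\perp)\le1/d$ by Markov's inequality. For a remaining cell $A$, the set $\{P_s1_A>1/L\}$ has volume at most $Ld|B|$. By Faber–Krahn, we may take
$$\Lambda=(Ld)^{-2/d}\lambda(B)=(1+o(1))d^2/4 .$$

**• Rounding to the grid.** The integer translates of a cell $A$ tile space, so $\sum_{z\in\mathbb Z^d}P_s1_A(x+z)=1$. Hence $\Omega=\{P_s1_A>1/L\}$ contains at most $L$ points of any coset of $\mathbb Z^d$. Call a direction $j$ bad at $x\in\Omega$ if $x+te_j\in\Omega$ for some nonzero integer $t$. At most $L$ directions are bad at any point.

Take $u\in C_c^\infty(\Omega)$ and restrict it to a line in direction $j$. On this line, the points of $\Omega$ where $j$ is not bad have measure at most one, since no two of them differ by an integer. Let $b$ be the integral of $u^2$ over the bad points of the line. Fix $a>0$ and put $t=\sqrt{b/a}$.

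The set $\{|u|>t\}$ has measure at most $1+a$, and $\int\min(|u|,t)^2\le t^2+b$. Applying Wirtinger's inequality to $(|u|-t)_+$ gives, on this line,
$$\|u\|_2\le\frac{1+a}\pi\|\partial_ju\|_2+\sqrt{(1+1/a)\,b}.$$
We take the $L^2$ norm over all lines and directions. Minkowski's inequality gives, on $\mathbb R^d$,
$$\sqrt d\,\|u\|_2\le\frac{1+a}\pi\|\nabla u\|_2+\sqrt{(1+1/a)L}\;\|u\|_2 .$$
With $a=d^{-1/3}$, we may take $\Lambda=(1-o(1))\pi^2d$.

**• Rounding in a norm.** Fix $a>0$ and put $\Lambda=\lambda(K)/(1+a)^2$. A point $x\notin(1+a)K$ is at distance at least $ar_K$ from some half-space containing $K$. For $s\le L/\Lambda$,
$$P_s1_K(x)\le\exp\big(-a^2r_K^2\Lambda/(2L)\big)\le1/L$$
once $r_K^2\lambda(K)$ is large. Thus $\{P_s1_K>1/L\}\subset(1+a)K$, and every subset of a translate of $K$ is $(\Lambda,L)$-confined. Finally, let $a\to0$. ∎

### C. Replicability guarantees

Theorem 3 holds at a positive noise level, uniformly in the dimension. It therefore applies to sampling noise.

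**Theorem 5.** *Let $\lambda(K)\ge1$. As $\rho\to0$ and $r_K^2\lambda(K)\to\infty$, at arbitrary relative speeds,*
$$m(K,\rho)=\Big(\frac8\pi+o(1)\Big)\frac{\lambda(K)}{\rho^2}.$$

*Proof.* Write $\lambda=\lambda(K)$. Let $\bar X,\bar X'$ be the means of $S,S'$. Their difference has the law of $\sigma Z$ with $\sigma=\sqrt{2/m}$.

**• Error of the sample mean.** Algorithm 1 always separates points whose $K$-distance exceeds two. Theorem 1 at noise level $2/(5\sqrt\lambda)$ thus gives $\Pr(\|Z\|_K>5\sqrt\lambda)<1/2$. The norm $\|\cdot\|_K$ has Lipschitz constant $1/r_K$, which is eventually at most $\sqrt\lambda$. By Gaussian concentration about the median, whenever $m\ge\lambda/\rho^2$,
$$\Pr(\|\bar X-\mu\|_K>\eta)\le\rho^2,\qquad\eta:=\rho\big(5+2\sqrt{\log(1/\rho)}\big)=o(1). \tag{10}$$

**• Upper bound.** Apply Algorithm 1 with the body $(1-\eta)K$ to $\bar X$, and take
$$m=\big\lceil8\lambda/(\pi(1-\eta)^2\rho^2)\big\rceil .$$
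Accuracy follows from (10). By (2), averaged as in Theorem 1, two runs disagree with probability at most $2\sigma\sqrt{\lambda/\pi}/(1-\eta)\le\rho$.

**• Lower bound.** An estimator can ignore extra samples, and $8/\pi>1$, so we may assume $m\ge\lambda/\rho^2$. The residuals $\Xi=(X_i-\bar X)_i$ are independent of $\bar X$, and their law does not depend on $\mu$. Define the random map
$$h(x)=\mathcal A\big((x+\Xi_i)_i;\omega\big).$$

For fixed $\mu$ and $\omega$, put $v_\Xi(c)=\Pr(h(\bar X)=c\mid\Xi)$. Two runs of $\mathcal A$ agree with probability
$$\mathbb E\sum_cv_\Xi(c)v_{\Xi'}(c)\le\mathbb E\sum_cv_\Xi(c)^2 .$$
Hence $\Pr(h(\bar X)\ne h(\bar X'))\le\rho$.

Set $\tilde h(x)=h(x)$ if the level set through $x$ has positive volume and $\|h(x)-x\|_K\le1+\eta$. Otherwise set $\tilde h(x)=\perp$. Then $\tilde h$ is a hash, and each of its cells other than $\perp$ lies in a translate of $(1+\eta)K$. If $\bar X$ falls in a null level set, then $h(\bar X')\ne h(\bar X)$ almost surely. Accuracy and (10) therefore give
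$$\Pr(\tilde h(\bar X)=\perp)\le\rho+2\rho^2,\qquad\Pr(\tilde h(\bar X)\ne\tilde h(\bar X'))\le\rho+4\rho^2 .$$

Now draw $\mu$ uniformly from $[-R,R]^d$. As $R\to\infty$, the total variation distance between $(\bar X,\bar X'-\bar X)$ and $(U,\sigma Z)$ tends to zero. The proof of Theorem 4 gives confinement with $\Lambda=(1-o(1))\lambda$, and $\sigma^2\lambda\le2\rho^2\to0$. Inequality (9) yields
$$\rho+4\rho^2\ge(1-o(1))\sqrt{8\lambda/(\pi m)},$$
which is the claim. ∎

#### 1) Impact of the norm and the dimension

The condition $r_K^2\lambda(K)\to\infty$ holds for Euclidean balls and cubes as $d\to\infty$. For accuracy $\alpha\le1$, Theorem 5 reads
$$m=(1+o(1))\frac{2d^2}{\pi\alpha^2\rho^2}\quad\text{in }\ell_2,\qquad m=(1+o(1))\frac{2\pi d}{\alpha^2\rho^2}\quad\text{in }\ell_\infty .$$
These orders of growth agree with [6] up to logarithmic factors. A high-dimensionality condition is needed in Theorem 4: on the line, a randomly shifted grid gives $\ell([-\frac12,\frac12])\le\sqrt{2/\pi}<2\sqrt\pi$.

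### D. Discussion

Replicability can be compared with the privacy-like requirement that the output distributions of two runs be close in total variation. In [21], the latter is converted into the former at the cost of a factor two in $\rho$, which here means a factor four in samples. Releasing $\bar X+n$, with fresh noise $n$ from the density of Algorithm 1, gives expected total variation at most $\sigma\sqrt{2\lambda/\pi}$. So $(4/\pi+o(1))\lambda/\rho^2$ samples suffice for the weaker requirement. Theorem 5 shows that replicability needs asymptotically twice that number.

The results also determine the constant in the foam problem of [10]. Combining (1) with (9) and Theorem 1, the least perimeter of a set that tiles $\mathbb R^d$ by integer translates is $(2\sqrt2\,\pi+o(1))\sqrt d$. The previous bounds were $(1+o(1))\sqrt{2\pi ed}$ and $4\pi\sqrt d$ [9].

Our guarantees concern the range in which the separation probability is small. They do not identify the best kernel at larger distances, or the sample complexity at a fixed $\rho$. We also do not claim that Algorithm 1 runs in polynomial time.

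## V. Conclusion

We have determined how rarely a high-dimensional random partition can separate nearby points, when its cells are limited by volume, by periodicity or by a norm. In each case the optimum is attained by coupling a bounded perturbation across all inputs, and it is certified by the overlap of two copies of that perturbation. A single dimension-free inequality gives the matching lower bounds. It also gives the asymptotic sample complexity of replicable Gaussian mean estimation.
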